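# Deep tanh Networks at Weak Noise: Unbiased Bases and Spherical Designs as Optimal Channels for Linear Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng, Cheng, Zhang, Sun and Tian argue that a deep network transmits information best at dynamic isometry. For small signals, every choice of orthogonal weights meets this condition, so we ask which choice is best. We study bias-free tanh networks of fixed width $N$ and depth $L$, with standard Gaussian input and Gaussian noise of strength $\sigma\to0$ in every layer. Over all weights of bounded norm, the mean squared error of linear decoding is asymptotically at least an explicit constant times $\sigma^{4/3}$. The bound is reached exactly when the network becomes isometric with a specific amplitude and its layers, viewed as bases of the input space, become mutually unbiased ($L\le N/2+1$) or form a spherical 4-design ($L\ge N/2+1$). Such families exist, for example, when $N=4^k$ and $L\le N/2+1$, and at every width for all large depths. When they exist, they also asymptotically maximize the Gaussian lower bound on mutual information among isometric networks. For $N\ge7$ and $L\ge6$, however, some non-isometric networks have a much larger value of that bound. Random orthogonal weights come, on average, within a factor $(5/3)^{1/3}$ of the least asymptotic error, and this factor is sharp.

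## I. INTRODUCTION

### A. Neural networks are noisy nonlinear channels

A signal passing through a deep network is degraded in two ways. Noise hides it when its amplitude is small, and the activation function distorts it when its amplitude is large. A good initialization has to control both effects.

Consider a network of width $N\ge2$ and depth $L\ge1$, with input $Z\sim\mathcal N(0,I_N)$:

$$
X^{(0)}=Z,\qquad H^{(l)}=W^{(l)}X^{(l-1)}+\sigma\xi^{(l)},\qquad X^{(l)}=\tanh H^{(l)} .\tag{1}
$$

The weights $W^{(l)}$ are $N\times N$ matrices, and the $\xi^{(l)}$ are independent standard Gaussian vectors. The output $Y=X^{(L)}$ is centered because tanh is odd. The best linear estimate of $Z$ from $Y$ has error covariance

$$
\mathbf E=I-\operatorname{Cov}(Z,Y)\operatorname{Cov}(Y)^{-1}\operatorname{Cov}(Y,Z).
$$

We measure the channel by

$$
\mathcal I_{\mathcal N}=-\tfrac12\log\det\mathbf E,\qquad
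\mathcal E=\tfrac1N\operatorname{tr}\mathbf E=\tfrac1N\min_D\mathbb E|DY-Z|^2 .\tag{2}
$$

The first quantity is the Gaussian mutual information studied in Refs. [1, 2]. It is a lower bound on the Shannon information $\mathcal I(Z;Y)$ [2, Prop. 1]. The second is the decoding error per neuron. Both are computed for fixed weights.

### B. How can isometric channels differ

Put $A_l=W^{(l)}\cdots W^{(1)}$. We call the network **isometric** if

$$
A_l=sU_l,\qquad U_l\in O(N),\qquad 0<s\le1 .\tag{3}
$$

Thus the first layer sets the amplitude $s$, and all later weights are orthogonal. The limit $s,\sigma\to0$ is the dynamic isometry point of Ref. [1].

The rows of $U_l$ form an orthonormal basis of the input space. They are the directions along which layer $l$ saturates. The singular values of the limiting Jacobian do not depend on these bases, but the distortion does. If all bases coincide, the distortions of the layers add coherently. If the bases are spread out, the distortions are nearly uncorrelated.

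### C. Previous studies on isometric networks and unbiased bases

Dynamic isometry was introduced by Saxe, McClelland and Ganguli [3] and developed for nonlinear networks in Ref. [4]. Tanner and Ughi [2] used $\mathcal I_{\mathcal N}$ to compare noisy random networks. Weng *et al.* [1] argued, by a mean-field analysis, that it is largest at dynamic isometry. Shannon information in random networks is studied in Ref. [5], and finite-width corrections for random orthogonal weights in Refs. [6, 7]. These studies compare ensembles of weights. Hadamard matrices appear in the deterministic initialization of Ref. [8], for a different purpose. We know of no earlier work that optimizes the quantities in Eq. (2) over the individual weight matrices.

Our geometric tools come from design theory. Welch [9] and Sidel'nikov [10] bounded sums of powers of inner products, with equality at designs [11]. The link between complete sets of mutually unbiased bases and designs is well known [12]. We adapt the usual proof of such bounds, which compares the trace and the rank of an operator on matrices [13]. Welch-type bounds for dual frames appear in Ref. [14]. Splitting an output into a linear part and an uncorrelated distortion goes back to Bussgang [15].

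### D. Open questions on isometric channels

This background leaves three questions.

**(I)** Which orthogonal weights give the best channel?

**(II)** Does isometry remain optimal when arbitrary weights compete?

**(III)** How much is lost by choosing orthogonal weights at random?

### E. Framework and contribution

Orthonormal bases are **mutually unbiased** if $\langle u,v\rangle^2=1/N$ whenever $u$ and $v$ lie in different bases. A family of $L$ orthonormal bases is a **4-design** if

$$
\sum_u\langle u,z\rangle^4=\frac{3L}{N+2}|z|^4\quad\text{for all }z,\tag{4}
$$

where the sum runs over all $NL$ basis vectors. We call a family **balanced** if either $L\le N/2+1$ and it is mutually unbiased, or $L\ge N/2+1$ and it is a 4-design. Define

$$
\mu_*=\max\Big\{L+\frac{L(L-1)}N,\ \frac{3L^2}{N+2}\Big\},\qquad
e_*=\Big(\frac92L^2\mu_*\Big)^{1/3},\qquad
s_*=\Big(\frac{3L\sigma^2}{4\mu_*}\Big)^{1/6}.\tag{5}
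$$

Unless stated otherwise, $N$ and $L$ are fixed and $\sigma\to0$.

In Sec. II we express $\mathbf E$ through a noise matrix and a distortion matrix. In Sec. III we bound the trace of the distortion matrix for arbitrary invertible weights, and its determinant for orthogonal weights.

In Sec. IV we address questions (I) and (II). Over all weights of bounded norm, $\mathcal E\ge(e_*-o(1))\sigma^{4/3}$, and equality forces both isometry and balance (Theorem 1). Balanced families, when they exist, also maximize $\mathcal I_{\mathcal N}$ among isometric networks, up to $o(1)$ (Theorem 2). For $N\ge7$ and $L\ge6$, isometric networks do not maximize $\mathcal I_{\mathcal N}$ among all networks (Theorem 3).

In Sec. V we list sizes for which balanced families exist and answer question (III) (Theorem 4). In Sec. VI we let first the noise and then the amplitude tend to zero, and show that Shannon information also favors unbiased bases (Theorem 5).

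## II. FINITE-WIDTH NEURAL NETWORKS AS INFORMATION CHANNELS

This section computes the decoding error for small signals and weaker noise.

### A. Layers as dual bases

Suppose that $A=(A_1,\dots,A_L)$ consists of invertible matrices. For a neuron $\alpha=(l,i)$, let $a_\alpha$ be row $i$ of $A_l$ and let $b_\alpha$ be column $i$ of $A_l^{-1}$, both regarded as column vectors. Then

$$
\langle a_\alpha,b_\alpha\rangle=1,\qquad \sum_{\alpha\text{ in layer }l}a_\alpha b_\alpha^T=I .\tag{6}
$$

Define the cubic field, the noise matrix and the distortion matrix of $A$ by

$$
T(z)=\sum_\alpha\langle a_\alpha,z\rangle^3b_\alpha,\qquad
B=\sum_\alpha b_\alpha b_\alpha^T,\qquad
M=\sum_{\alpha,\beta}\langle a_\alpha,a_\beta\rangle^3\,b_\alpha b_\beta^T .\tag{7}
$$

For a family $U$ of orthogonal matrices, $a_\alpha=b_\alpha$ and $B=LI$.

### B. Propagation of noise and distortion

Write $A_l=s\hat A_l$, where $\hat A$ stays in a compact set of invertible families. Let $s\to0$ and $\nu=\sigma/s\to0$, allowing $\sigma=0$. In this subsection, $T$, $B$ and $M$ are those of $\hat A$.

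Set $V^{(0)}=Z$ and $V^{(l)}=A_l^{-1}X^{(l)}$. Equation (1) becomes

$$
V^{(l)}=\hat A_l^{-1}s^{-1}\tanh\!\big(s(\hat A_lV^{(l-1)}+\nu\xi^{(l)})\big).
$$

The bound $|\tanh t-t+t^3/3|\le C|t|^5$ holds for all real $t$. Induction on $l$ therefore gives

$$
V^{(L)}=Z+\nu\sum_l\hat A_l^{-1}\xi^{(l)}-\frac{s^2}3T(Z)+O(s^4+s^2\nu)\tag{8}
$$

in every finite moment norm, uniformly in $\hat A$.

The variables $\langle a,Z\rangle^3-3|a|^2\langle a,Z\rangle$ are uncorrelated with $Z$. Two of them, with vectors $a$ and $a'$, have covariance $6\langle a,a'\rangle^3$. Hence $V^{(L)}=GZ+R$, where $R$ is uncorrelated with $Z$, $G=I+o(1)$, and

$$
Q:=\operatorname{Cov}R=\nu^2B+\tfrac23s^4M+o(\nu^2+s^4).
$$

Linear decoding from $Y$ is equivalent to linear decoding from $G^{-1}V^{(L)}$. Thus $\mathbf E=Q'(I+Q')^{-1}$ with $Q'=G^{-1}QG^{-T}$. We conclude that, uniformly in $\hat A$,

$$
\mathbf E=\frac{\sigma^2}{s^2}B+\frac23s^4M+o\Big(\frac{\sigma^2}{s^2}+s^4\Big).\tag{9}
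$$

Noise and distortion have the same order when $s$ is of order $\sigma^{1/3}$.

## III. ON THE LIMITS OF DISTORTION CANCELLATION

We now ask how small $M$ can be. We first recall the classical case and then prove the two extensions that we need.

### A. Orthonormal bases: the classical bounds

For an orthogonal family, let $P_{lm}$ be the sum of $\langle u,v\rangle^4$ over $u$ in basis $l$ and $v$ in basis $m$. Then $\operatorname{tr}M=\sum_{l,m}P_{lm}$ and $P_{ll}=N$. The $N^2$ numbers $\langle u,v\rangle^2$ sum to $N$, so

$$
P_{lm}\ge1,\quad\text{with equality exactly when bases }l\text{ and }m\text{ are unbiased.}\tag{10}
$$

Let $\Omega$ be the average of $u^{\otimes4}$ over the unit sphere, and put $\kappa=3/(N(N+2))$. Then $\langle w^{\otimes4},\Omega\rangle=\kappa|w|^4$ and $\langle\Omega,\Omega\rangle=\kappa$. For any finite list of vectors, the Cauchy–Schwarz inequality gives Sidel'nikov's bound

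$$
\sum_{w,w'}\langle w,w'\rangle^4\ge\kappa\Big(\sum_w|w|^4\Big)^2,\tag{11}
$$

with equality exactly when $\sum_w w^{\otimes4}$ is a multiple of $\Omega$. For orthonormal bases this condition is Eq. (4).

The first entry of the maximum defining $\mu_*$ is at least the second exactly when $L\le N/2+1$. Therefore, for orthogonal families,

$$
\operatorname{tr}M\ge N\mu_*,\quad\text{with equality exactly for balanced families.}\tag{12}
$$

At $L=N/2+1$ the two entries agree, and so do the two notions of balance.

### B. Arbitrary weights: a trace bound

For general weights, the terms of

$$
\operatorname{tr}M=\sum_{\alpha,\beta}\langle a_\alpha,a_\beta\rangle^3\langle b_\alpha,b_\beta\rangle
$$

can be negative, so one layer can partly undo another. A rank argument limits this effect.

Let $p=(NL)^{-1}\sum_\alpha|a_\alpha|^2$. On the space of $N\times N$ matrices with the Frobenius inner product, define

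$$
\mathcal T(S)=\sum_\alpha\langle a_\alpha b_\alpha^T,S\rangle\,a_\alpha a_\alpha^T .
$$

Put $\iota=I/\sqrt N$, a unit vector of this space. Direct expansion and Eq. (6) give

$$
\|\mathcal T\|_{\rm HS}^2=\operatorname{tr}M,\qquad
\operatorname{Tr}\mathcal T=NLp,\qquad
\langle\iota,\mathcal T\iota\rangle=Lp .
$$

Let $\Pi$ be the orthogonal projection onto traceless symmetric matrices. The range of $\mathcal T$ consists of symmetric matrices, so

$$
\operatorname{Tr}(\Pi\mathcal T\Pi)=NLp-Lp=(N-1)Lp .
$$

The rank of $\Pi\mathcal T\Pi$ is at most the dimension of the span of the matrices $\Pi(a_\alpha b_\alpha^T)$. By Eq. (6), the $N$ matrices of each layer sum to $\Pi(I)=0$. The rank is thus at most $L(N-1)$. It is also at most the rank $(N-1)(N+2)/2$ of $\Pi$. Together, these bounds say that it is at most $(N-1)\ell$, where $\ell=\min\{L,N/2+1\}$.

Any operator of rank at most $r$, symmetric or not, has squared trace at most $r$ times its squared Hilbert–Schmidt norm. Keeping two diagonal blocks of $\mathcal T$, we obtain

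$$
\operatorname{tr}M\ge(Lp)^2+\frac{(N-1)^2L^2p^2}{(N-1)\ell}=Np^2\mu_* .\tag{13}
$$

Next, $p$ is the mean of the $NL$ squared singular values of the $A_l$, and $\operatorname{tr}B$ is the sum of their reciprocals. Hence $\operatorname{tr}B\ge NL/p$, with equality exactly when every $A_l$ is $\sqrt p$ times an orthogonal matrix. Finally,

$$
\frac Lp+\frac23p^2\mu_*\ge e_*,\quad\text{with equality only at }p=p_*:=\Big(\frac{3L}{4\mu_*}\Big)^{1/3}.\tag{14}
$$

Combining these facts with Eq. (12) proves the following.

**Lemma 1.** *Every invertible family satisfies $\frac1N\operatorname{tr}(B+\frac23M)\ge e_*$. Equality holds exactly when $A_l=\sqrt{p_*}\,U_l$ for a balanced family $U$.*

### C. Orthogonal weights: a determinant bound

A trace bound does not control $\mathcal I_{\mathcal N}$, because a network might concentrate its distortion in a few directions. For orthogonal weights, a symmetry prevents any gain of this kind.

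The tensor $t=\sum_uu^{\otimes4}$ is fully symmetric, and $M_{ii'}=\sum_{j,k,m}t_{ijkm}t_{i'jkm}$. Let $C$ be positive definite with eigenvalues $c_i$. In its eigenbasis, symmetry and the arithmetic–geometric mean inequality give

$$
\begin{aligned}
\operatorname{tr}(C^4M)&=\sum_{i,j,k,m}\frac{c_i^4+c_j^4+c_k^4+c_m^4}4\,t_{ijkm}^2\\
&\ge\sum_{i,j,k,m}c_ic_jc_kc_m\,t_{ijkm}^2=\sum_{u,v}\langle u,Cv\rangle^4 .
\end{aligned}\tag{15}
$$

Put $\bar c=\operatorname{tr}C/N$. We bound the last sum in two ways.

First, the terms with $u=v$ in one basis contribute at least $N\bar c^4$, by convexity. Each ordered pair of distinct layers contributes at least $(\operatorname{tr}C^2)^2/N^2\ge\bar c^4$. The sum is therefore at least $(NL+L(L-1))\bar c^4$.

Second, apply Eq. (11) to the vectors $w=C^{1/2}u$. Since $\sum_w|w|^4\ge NL\bar c^2$, the sum is at least $3NL^2\bar c^4/(N+2)$.

Hence $\operatorname{tr}(C^4M)\ge N\mu_*\bar c^4$. For $C=(M+\eta I)^{-1/4}$ the left side is at most $N$. Letting $\eta\downarrow0$ gives the next lemma.

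**Lemma 2.** *For every orthogonal family, $M$ is positive definite and*

$$
\mu_*\le\Big(\tfrac1N\operatorname{tr}M^{-1/4}\Big)^{-4}\le(\det M)^{1/N}\le\tfrac1N\operatorname{tr}M .\tag{16}
$$

*Moreover, $\det M=\mu_*^N$ exactly when the family is balanced, and then $M=\mu_*I$.*

The last two inequalities in Eq. (16) are inequalities between power means. If $\det M=\mu_*^N$, the middle one is an equality, so $M=\mu_*I$ and Eq. (12) gives balance. Conversely, balance makes the two ends of Eq. (16) equal.

## IV. OPTIMAL CHANNELS AT WEAK NOISE

We now apply these bounds to the network itself, allowing the weights to depend on $\sigma$.

### A. Error minimization over all bounded weights

Fix $K\ge1$ and consider all weights with operator norm $\|W^{(l)}\|\le K$. They may be singular, and the signals need not be small. Appendix A shows that good networks nevertheless lie in the regime of Eq. (9):

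$$
\mathcal E=O(\sigma^{4/3})\ \Longrightarrow\ \|A_l\|=O(\sigma^{1/3})\ \text{ and }\ \|A_l^{-1}\|=O(\sigma^{-1/3})\ \text{ for all }l.\tag{17}
$$

Take a sequence of networks with $\sigma\to0$ and $\mathcal E=O(\sigma^{4/3})$. By Eq. (17), every subsequence has a further subsequence along which $\sigma^{-1/3}A$ converges to an invertible family $\hat A$. Along it, Eq. (9) gives

$$
\sigma^{-4/3}\mathcal E\to\tfrac1N\operatorname{tr}\big(B(\hat A)+\tfrac23M(\hat A)\big).
$$

Lemma 1 bounds this limit and identifies the equality cases. Conversely, if $U$ is balanced, the network $A_l=s_*U_l$ is admissible for small $\sigma$. By Eq. (9), it and all networks asymptotic to it attain the bound.

**Theorem 1.** *Fix $N\ge2$, $L\ge1$ and $K\ge1$. As $\sigma\to0$, uniformly over networks (1) with $\|W^{(l)}\|\le K$,*

$$
\mathcal E\ge(e_*-o(1))\,\sigma^{4/3}.
$$

*A sequence of such networks satisfies $\sigma^{-4/3}\mathcal E\to e_*$ if and only if balanced families exist and the distance from $A/s_*$ to the set of balanced families tends to zero.*

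In particular, whenever balanced families exist, dynamic isometry follows from minimizing the error.

### B. Mutual information maximization among isometric networks

Take a sequence of isometric networks with $\sigma\to0$. After passing to a subsequence, the bases converge and one of four cases occurs.

1. If $s/\sigma^{1/3}\to0$, data processing at the first layer gives $\mathcal I_{\mathcal N}\le\mathcal I(Z;Y)\le\frac N2\log(1+s^2/\sigma^2)$.
2. If $s\to0$ and $s/\sigma^{1/3}\to\infty$, Eq. (9) and Lemma 2 give $\mathcal I_{\mathcal N}=2N\log(1/s)+O(1)$.
3. If $s\to s_0>0$, then $Y$ converges in mean square to the output of a noiseless network. That output has a density, so its covariance is nonsingular and $\mathbf E$ converges. It is also bounded, so none of its linear functionals equals a nonzero linear functional of $Z$. The limit of $\mathbf E$ is therefore positive definite, and $\mathcal I_{\mathcal N}=O(1)$.
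4. If $s^2/\sigma^{2/3}\to p\in(0,\infty)$, Eq. (9) gives $\sigma^{-4/3}\mathbf E\to\frac LpI+\frac23p^2M$.

In the first three cases, $\mathcal I_{\mathcal N}-\frac{2N}3\log(1/\sigma)\to-\infty$. In the fourth, Minkowski's determinant inequality, Lemma 2 and Eq. (14) give

$$
\det\Big(\frac LpI+\frac23p^2M\Big)^{1/N}\ge\frac Lp+\frac23p^2(\det M)^{1/N}\ge e_* .\tag{18}
$$

Equality holds throughout exactly when $p=p_*$ and the family is balanced.

**Theorem 2.** *Fix $N\ge2$ and $L\ge1$. As $\sigma\to0$, uniformly over isometric networks,*

$$
\mathcal I_{\mathcal N}\le\frac{2N}3\log\frac1\sigma-\frac N2\log e_*+o(1).
$$

*A sequence attains this bound up to $o(1)$ if and only if balanced families exist, its bases approach the set of them, and $s/s_*\to1$.*

The same families are selected without noise. For $\sigma=0$ and $s\to0$, Eq. (9) gives

$$
\mathcal I_{\mathcal N}=-\tfrac12\log\det\big(\tfrac23s^4M\big)+o(1),
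$$

and Lemma 2 applies directly.

### C. Mutual information beyond isometry

Theorem 2 cannot be extended to all weights. A network can discard an input coordinate and use the freed neuron to correct the others. This is costly for $\mathcal E$, but it can increase $\mathcal I_{\mathcal N}$.

Let $L\ge6$ and $s=\sigma^{1/5}$. Take a block of six signal neurons and one helper, numbered 7. Set $y_j^{(0)}=sZ_j$ for $j\le6$. In layer $l$, feed $y_j^{(l-1)}$ to neuron $j$. Feed $2y_l^{(l-1)}$ to the helper if $l\le6$, and zero otherwise. Define

$$
y_j^{(l)}=X_j^{(l)}\quad(l\ne j),\qquad
y_j^{(j)}=\Big(1+\frac L3\Big)X_j^{(j)}-\frac L6X_7^{(j)} .
$$

These rules are linear. They define weights of norm at most $\sqrt5\,(1+L/2)\le2L$.

Without noise, each signal passes through $L-1$ copies of tanh and one copy of

$$
\Big(1+\frac L3\Big)\tanh t-\frac L6\tanh2t=t+\frac{L-1}3t^3+O(t^5).
$$

The cubic terms cancel. All these maps are Lipschitz, so noise changes $y_j^{(L)}$ by $O(\sigma)$ in root mean square. Using $y_j^{(L)}/s$ to estimate $Z_j$ gives

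$$
\mathbf E_{jj}=O(s^8+\sigma^2/s^2)=O(\sigma^{8/5}).
$$

The discarded coordinate has $\mathbf E_{77}\le1$.

Use $\lfloor N/7\rfloor$ such blocks. Pass each remaining coordinate through its own neuron with amplitude $\sigma^{1/3}$, which gives $\mathbf E_{jj}=O(\sigma^{4/3})$. Hadamard's inequality $\det\mathbf E\le\prod_j\mathbf E_{jj}$ and the identity $6\cdot\frac45-7\cdot\frac23=\frac2{15}$ yield the following.

**Theorem 3.** *Fix $N\ge7$ and $L\ge6$. As $\sigma\to0$, there are networks (1) with $\|W^{(l)}\|\le2L$ and*

$$
\mathcal I_{\mathcal N}\ge\Big(\frac{2N}3+\frac2{15}\Big\lfloor\frac N7\Big\rfloor\Big)\log\frac1\sigma-O(1).
$$

*Their advantage over every isometric network tends to infinity.*

The answer to question (II) thus depends on the criterion. Isometry minimizes the error when balanced families exist, but it need not maximize the Gaussian information.

## V. EXPLICIT AND RANDOM INITIALIZATIONS

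We now exhibit optimal weights and compare them with the usual random choice.

### A. Networks that attain the bounds

A balanced family gives the weights $W^{(1)}=s_*U_1$ and $W^{(l)}=U_lU_{l-1}^T$. Such families exist in the following cases.

- **Two layers.** Balance means that $\sqrt N\,W^{(2)}$ is a Hadamard matrix. Attainment of the bound at every width divisible by four is therefore equivalent to the Hadamard conjecture.
- **Width $N=4^k$, $k\ge1$.** Kerdock codes give $N/2+1$ mutually unbiased bases of $\mathbb R^N$ [16]. Their subfamilies cover every $L\le N/2+1$. Repeating the whole family covers every multiple of $N/2+1$.
- **Width two.** For $L\ge2$, rotate by $\pi/(2L)$ at each layer. The resulting $2L$ equally spaced lines satisfy Eq. (4).
- **Any width, at large depth.** Seymour and Zaslavsky [17] consider a continuous integrable map from a path-connected space with a fully supported probability measure into a Euclidean space. They prove that its mean is an average over $L$ points for every sufficiently large $L$. Apply this to the map $U\mapsto\sum_iu_i^{\otimes4}$ on $SO(N)$ to obtain Eq. (4).

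### B. The cost of random orthogonal weights

Fix an orthogonal family and optimize its amplitude. Equations (9) and (17) give

$$
\rho:=\lim_{\sigma\to0}\frac{\inf_s\mathcal E}{e_*\sigma^{4/3}}=\Big(\frac{\operatorname{tr}M}{N\mu_*}\Big)^{1/3}.\tag{19}
$$

For example, identity weights have $M=L^2I$. Their ratio $\rho$ tends to $L^{1/3}$ as $N\to\infty$.

Independent Haar weights give independent Haar bases. Write $M=LI+\sum_{l\ne m}K_{lm}$, where $K_{lm}$ sums $\langle u,v\rangle^3uv^T$ over $u$ in basis $l$ and $v$ in basis $m$. A uniform unit vector $v$ satisfies $\mathbb E\langle u,v\rangle^3v=\kappa u$. Hence the conditional mean of $K_{lm}$, given either of its two bases, is $\frac3{N+2}I$. It follows that

$$
\mathbb EM=\mu_HI,\qquad\mu_H=L+\frac{3L(L-1)}{N+2},
$$

and that the centered terms belonging to different unordered pairs are uncorrelated. Also,

$$
\mathbb E\|K_{lm}\|_F^2=N^2\,\mathbb E\langle u,v\rangle^6=\frac{15N}{(N+2)(N+4)}\le\frac{15}N .
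$$

Therefore $\mathbb E\|M-\mu_HI\|_F^2\le4\binom L2\frac{15}N\le30\mu_H^2/N$.

The ratio $\mu_H/\mu_*$ increases in $L$ up to $L=N/2+1$. Beyond that point it equals $1+(N-1)/(3L)$ and decreases.

**Theorem 4.** *For independent Haar orthogonal weights,*

$$
\mathbb E\rho^3=\frac{\mu_H}{\mu_*}\le\frac{5N+4}{3N+6}<\frac53,\qquad
\mathbb E\Big\|\frac M{\mu_H}-I\Big\|_F^2\le\frac{30}N .
$$

*As $N\to\infty$, $\rho\to1$ in probability if $L/N\to0$ or $L/N\to\infty$. For $N=4^k$ and $L=N/2+1$, where the value $\rho=1$ is attainable, $\rho\to(5/3)^{1/3}$ in probability.*

Mean-field theory takes infinite width before weak noise. For isometric networks we can also treat that order. Fix $L$ and $p>0$, and use the amplitude $s=\sqrt p\,\sigma^{1/3}$. Appendix B proves

$$
\frac{\mathcal I_{\mathcal N}}N=-\frac1{2N}\log\det\Big[\sigma^{4/3}\Big(\frac LpI+\frac23p^2M\Big)\Big]+O(\sigma^{1/3}),\tag{20}
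$$

uniformly in $N$ and in the bases. Apply Lemma 2 and Minkowski's inequality to the best bases, and Jensen's inequality to the random ones. This gives

$$
\frac1N\Big(\max_U\mathcal I_{\mathcal N}-\mathbb E_{\rm Haar}\,\mathcal I_{\mathcal N}\Big)\le\frac12\log\frac{\mu_H}{\mu_*}+O(\sigma^{1/3}).
$$

At fixed depth, the right side vanishes as $N\to\infty$ and $\sigma\to0$, in either order.

## VI. ANALYSIS WITH SHANNON MUTUAL INFORMATION

The preceding criteria concern linear decoding. We now show that unbiased bases are also favored by Shannon information.

Consider an isometric network at fixed amplitude $s$. In input coordinates, layer $l$ acts as $F_l(x)=U_l^T\tanh(U_lx)$. Put $x=x_0=sZ$ and $x_l=F_l(x_{l-1})$. Let $J_l=\partial x_l/\partial x$, so that $J_0=I$. Appendix C proves

$$
\mathcal S:=\lim_{\sigma\to0}\Big[\mathcal I(Z;Y)-N\log\frac s\sigma\Big]
=-\frac12\,\mathbb E\log\det\sum_{l=0}^{L-1}(J_l^TJ_l)^{-1}.\tag{21}
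$$

Set $\Lambda_l=-\log(J_l^TJ_l)$, and let a bar denote the average over $0\le l<L$. Then

$$
\Lambda_l=2\sum_{m\le l}D_m+O(|x|^4),\qquad D_m=\sum_{u\text{ in basis }m}\langle u,x\rangle^2uu^T,
$$

and

$$
\log\det\overline{e^{\Lambda}}=\operatorname{tr}\bar\Lambda+\tfrac12\operatorname{tr}\big(\overline{\Lambda^2}-\bar\Lambda^2\big)+O(|x|^6).\tag{22}
$$

The remainder bound is global, because $\Lambda_l\succeq0$ and

$$
\operatorname{tr}\Lambda_l=4\sum_{m\le l}\ \sum_{u\text{ in basis }m}\log\cosh\langle u,x_{m-1}\rangle\le2L|x|^2 .
$$

To treat the first term of Eq. (22), let $f_m$ be the sum of $\langle u,x\rangle^4$ over basis $m$. Up to errors $O(|x|^6)$,

$$
\operatorname{tr}\Lambda_l=\sum_{m\le l}\Big(2|x_{m-1}|^2-\frac13f_m\Big),\qquad
|x_{m-1}|^2=|x|^2-\frac23\sum_{k<m}f_k .
$$

Since $\mathbb Ef_m=3Ns^4$, the mean of this term does not depend on the bases, up to $O(s^6)$.

The second term of Eq. (22) is $2\sum_{m,k}c_{mk}\operatorname{tr}(D_mD_k)+O(|x|^6)$. Here $c_{mk}$ is the covariance, over uniform $l$, of the indicators of $l\ge m$ and $l\ge k$. For $m\le k$ it equals $m(L-k)/L^2$. Finally,

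$$
\mathbb E\operatorname{tr}(D_mD_k)=s^4\sum_{u,v}\langle u,v\rangle^2\big(1+2\langle u,v\rangle^2\big)=s^4(N+2P_{mk}),
$$

where $u$ and $v$ run over bases $m$ and $k$. Together with Eq. (10), this proves our last result.

**Theorem 5.** *Fix $N\ge2$ and $L\ge3$. For isometric networks, as $s\to0$,*

$$
\mathcal S=c_{N,L}(s)-\frac{4s^4}{L^2}\sum_{1\le m<k\le L-1}m(L-k)\,(P_{mk}-1)+O(s^6),
$$

*uniformly in the bases, where $c_{N,L}(s)$ does not depend on them. The sum is nonnegative. It vanishes exactly when $U_1,\dots,U_{L-1}$ are mutually unbiased.*

The last basis is absent because a nonlinear decoder can invert the last activation.

## VII. CONCLUSION

Dynamic isometry fixes the singular values of a network but leaves the relative position of its layers free. At weak noise, this position determines the decoding error. Whenever they exist, the best configurations are mutually unbiased bases up to depth $N/2+1$ and 4-designs beyond it. Random orthogonal weights are nearly optimal when the depth is much smaller or much larger than the width.

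These results concern weak noise, Gaussian input and zero biases. For sizes without a balanced family, Theorems 1 and 4 determine the least asymptotic error only up to a factor $(5/3)^{1/3}<1.19$. The largest Gaussian information over all weights also remains open, since Theorem 3 gives only a lower bound.

## APPENDIX A: DERIVATION OF EQ. (17)

Put $\delta=\sigma^{2/3}$, assume $\mathcal E=O(\delta^2)$, and let $D$ be the optimal decoder. Constants may depend on $N$, $L$, $K$ and the constant in this assumption.

*Size of the decoder.* Condition on $Z$ and on all noise except $\xi^{(L)}$. The output coordinates are then independent and have the form $\tanh(m_i+\sigma\xi_i)$. On the event $|Z|\le\sqrt N$ we have $|m_i|\le K\sqrt N$. On this event, the Cauchy–Schwarz inequality and Gaussian integration by parts give

$$
\operatorname{Var}\tanh(m_i+\sigma\xi_i)\ge\sigma^2\big(\mathbb E\tanh'(m_i+\sigma\xi_i)\big)^2\ge c\sigma^2 .
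$$

Hence $\mathcal E\ge c'\sigma^2\|D\|_F^2$, and $\|D\|=O(\delta^{-1/2})$.

*A preliminary bound.* Let $\phi$ be the noiseless network and put $g(z)=D\phi(z)-z$. Since $|Y-\phi(Z)|\le C\sigma\sum_l|\xi^{(l)}|$, we have $\mathbb E|g(Z)|^2=O(\delta^2)$. On the unit ball, therefore, $\|g\|_{L^2}=O(\delta)$. Also $\|g\|_{C^k}=O(\delta^{-1/2})$ for every fixed $k$.

For $k>3$, the Gagliardo–Nirenberg inequality on the ball [18] states that

$$
\|g\|_{C^3}\le C\|g\|_{L^2}^{1-\theta}\|g\|_{C^k}^{\theta},\qquad\theta=\frac{3+N/2}{k+N/2}.
$$

Choosing $k$ with $\theta\le1/15$ gives $\|g\|_{C^3}=O(\delta^{9/10})$.

In particular, $DA_L=I+o(1)$. All weights are thus invertible, and $\|A_L^{-1}\|=O(\delta^{-1/2})$. The identity $A_l^{-1}=A_L^{-1}W^{(L)}\cdots W^{(l+1)}$ gives the same bound for every $l$.

The cubic Taylor term of $g$ is $-\frac13DA_LT$, where $T$ is the cubic field of $A$. By Eq. (6),

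$$
\operatorname{div}T(z)=3\sum_l|A_lz|^2 .\tag{A1}
$$

No cancellation between layers is possible in this sum. Hence $\|A_l\|^2=O(\delta^{9/10})$.

*The final bound.* We have $\phi(z)=\Phi(A_1z)$, where $\Phi$ is odd and has uniformly bounded derivatives. On the unit ball, $g$ therefore differs from its cubic Taylor polynomial by

$$
O(\|D\|\,\|A_1\|^5)=O(\delta^{7/4}).
$$

That polynomial has $L^2$ norm $O(\delta)$, so its coefficients are $O(\delta)$. Equation (A1) now gives $\|A_l\|^2=O(\delta)$, which completes the proof.

## APPENDIX B: DERIVATION OF EQ. (20)

Here constants depend only on $L$ and $p$. We use the notation of Sec. II B with $\hat A=U$ and $\delta=\sigma^{2/3}$. Then $s^2=p\delta$ and $\nu=\delta/\sqrt p$. For a random vector, write $[v]=(\mathbb E|v|^2/N)^{1/2}$.

Each coordinate of $h^{(l)}=H^{(l)}/s$ is an odd, $(1+L\nu)$-Lipschitz function of the Gaussian variables $(Z,\xi)$. By Gaussian concentration, its moments are bounded independently of $N$. The inequality $|\tanh t-t|\le|t|^3/3$ then gives $[h^{(l)}-U_lZ]=O(\delta)$.

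For real numbers, $|x^3-y^3|^2\le|x-y|(|x|+|y|)^5$. By the Cauchy–Schwarz inequality, the coordinatewise cubes of $h^{(l)}$ and $U_lZ$ differ by $O(\delta^{1/2})$ in the norm $[\cdot]$. Thus Eq. (8) holds with remainder $O(\delta^{3/2})$ in this norm.

Put $Q_0=L\nu^2I+\frac23s^4M$. Since $\operatorname{tr}M\le NL^2$, we have $\operatorname{tr}Q_0=O(N\delta^2)$. Consequently $Q-Q_0$ has trace norm $O(N\delta^{5/2})$.

Gaussian integration by parts gives

$$
\mathbb E\big[R\,\xi^{(L)T}\big]=\nu\,U_L^T\operatorname{diag}\big(\mathbb E\tanh'H_i^{(L)}\big).
$$

Hence $Q\succeq\nu^2I/2$ for small $\sigma$, and the same bound holds for $Q_0$. On such matrices, $\log\det$ is $2\nu^{-2}$-Lipschitz in trace norm. It follows that

$$
\log\det Q=\log\det Q_0+O(N\delta^{1/2}).
$$

Integration by parts also gives $G=\mathbb E[\Delta_L\cdots\Delta_1]$, where $\Delta_l=U_l^T\operatorname{diag}(\tanh'H^{(l)})U_l$. These matrices are contractions, and $\mathbb E|(\Delta_l-I)v|^2=O(\delta^2)|v|^2$ for each fixed $v$. Telescoping the product gives $\|G-I\|=O(\delta)$. Therefore $\log\det(GG^T+Q)=O(N\delta)$.

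Substituting both estimates into

$$
\mathcal I_{\mathcal N}=\tfrac12\log\det(GG^T+Q)-\tfrac12\log\det Q
$$

proves Eq. (20).

## APPENDIX C: DERIVATION OF EQ. (21)

Let $V_\sigma=U_L^TH^{(L)}$, so that $V_0=x_{L-1}$. The last activation is injective. Writing $h$ for differential entropy, we therefore have

$$
\mathcal I(Z;Y)=h(V_\sigma)-h(V_\sigma\mid Z).
$$

*The first term.* Since $V_\sigma\to V_0$ in mean square, lower semicontinuity of relative entropy with respect to a Gaussian gives $\limsup h(V_\sigma)\le h(V_0)$. In the other direction, independent noise cannot decrease entropy, and each activation adds its mean log-Jacobian. Hence

$$
h(V_\sigma)\ge h(sZ)+\sum_{l<L}\sum_i\mathbb E\log\tanh'H_i^{(l)} .
$$

The function $\log\tanh'$ is Lipschitz, so the right side tends to $h(V_0)$. We obtain

$$
h(V_\sigma)\to\tfrac N2\log(2\pi es^2)+\mathbb E\log\det J_{L-1}.\tag{C1}
$$

*The second term.* Given $Z$, write $(V_\sigma-V_0)/\sigma=R_\sigma+U_L^T\xi^{(L)}$. The two summands are independent, and $|R_\sigma|\le\sum_{l<L}|\xi^{(l)}|$. By the chain rule, their sum converges almost surely to a centered Gaussian vector with covariance

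$$
\Gamma=J_{L-1}\Big[\sum_{l=0}^{L-1}(J_l^TJ_l)^{-1}\Big]J_{L-1}^T .
$$

Because of the last Gaussian summand, the conditional densities converge pointwise. They are bounded by $Ce^{-c|y|^2}$, uniformly in $Z$ and $\sigma$. Dominated convergence gives

$$
h(V_\sigma\mid Z)-N\log\sigma\to\tfrac12\mathbb E\log\det(2\pi e\,\Gamma).\tag{C2}
$$

Subtracting Eq. (C2) from Eq. (C1) proves Eq. (21).

## REFERENCES

[1] K. Weng, A. Cheng, Z. Zhang, P. Sun, and Y. Tian, Statistical physics of deep neural networks: Initialization toward optimal channels, arXiv:2212.01744.

[2] J. Tanner and G. Ughi, Mutual information of neural network initialisations: Mean field approximations, arXiv:2102.04374.

[3] A. M. Saxe, J. L. McClelland, and S. Ganguli, Exact solutions to the nonlinear dynamics of learning in deep linear neural networks, arXiv:1312.6120.

[4] J. Pennington, S. S. Schoenholz, and S. Ganguli, Resurrecting the sigmoid in deep learning through dynamical isometry: Theory and practice, arXiv:1711.04735.

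[5] M. Gabrié, A. Manoel, C. Luneau, J. Barbier, N. Macris, F. Krzakala, and L. Zdeborová, Entropy and mutual information in models of deep neural networks, arXiv:1805.09785.

[6] H. Day, Y. Kahn, and D. A. Roberts, Feature learning and generalization in deep networks with orthogonal weights, arXiv:2310.07765.

[7] M. Guillen and J. E. Gerken, Criticality and saturation in orthogonal neural networks, arXiv:2605.06563.

[8] J. Zhao, F. Schäfer, and A. Anandkumar, ZerO initialization: Initializing neural networks with only zeros and ones, arXiv:2110.12661.

[9] L. R. Welch, Lower bounds on the maximum cross correlation of signals, IEEE Trans. Inf. Theory **20**, 397 (1974).

[10] V. M. Sidel'nikov, New bounds for densest packing of spheres in $n$-dimensional Euclidean space, Math. USSR Sb. **24**, 147 (1974).

[11] P. Delsarte, J. M. Goethals, and J. J. Seidel, Spherical codes and designs, Geom. Dedicata **6**, 363 (1977).

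[12] A. Klappenecker and M. Rötteler, Mutually unbiased bases are complex projective 2-designs, Proc. IEEE Int. Symp. Inf. Theory (2005).

[13] A. J. Scott, Tight informationally complete quantum measurements, J. Phys. A **39**, 13507 (2006).

[14] O. Christensen, S. Datta, and R. Y. Kim, Equiangular frames and generalizations of the Welch bound to dual pairs of frames, Linear Multilinear Algebra **68** (2020).

[15] J. J. Bussgang, Crosscorrelation functions of amplitude-distorted Gaussian signals, MIT Research Laboratory of Electronics, Technical Report 216 (1952).

[16] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, Proc. London Math. Soc. **75**, 436 (1997).

[17] P. D. Seymour and T. Zaslavsky, Averaging sets: A generalization of mean values and spherical designs, Adv. Math. **52**, 213 (1984).

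[18] L. Nirenberg, On elliptic partial differential equations, Ann. Scuola Norm. Sup. Pisa **13**, 115 (1959).
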